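\documentclass[11pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{Alg}{Algorithm}
\newtheorem{Prob}{Problem}
\newtheorem{Rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}

\title{A Short Convergence Proof for Decentralized Delay Optimal Power Control with Renewable Energy Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Huang and Lau (arXiv:1202.2113), which states that a two-timescale policy gradient algorithm converges almost surely to a KKT point of a constrained delay minimization problem. As printed, the theorem is false: we give a one-user network that has no KKT point. The original proof relies, without stating them, on the hypotheses of two-timescale stochastic approximation. We prove the whole conclusion of the theorem under weaker hypotheses, by a short argument with two ideas. First, one explicit {\em Lyapunov function} shows that the cluster points with the largest Lagrangian value are stationary. Second, a {\em saddle inequality} at these points traps the iterates. Our conditions for convergence of the policy parameter are necessary for the conclusion of the theorem. Convergence of the multipliers uses, in addition, uniqueness of the KKT multiplier. The proof needs no ODE method, tracking lemma or dual function, and its only probabilistic tool is the convergence of $L^2$-bounded martingales.
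\end{abstract}

\section{Introduction}

In \cite{HL}, Huang and Lau study delay minimization for interfering transmitters that draw on both AC power and harvested energy. For the cooperative (DEC-POMDP) formulation, they propose an online algorithm that updates a policy parameter $\Theta$ quickly and the Lagrange multipliers (LMs) $\gamma$ slowly. Their main result \cite[Theorem 1]{HL} asserts that $(\Theta^t,\gamma^t)$ converges almost surely to a feasible KKT pair, and that the limit is locally optimal if the Hessian of the Lagrangian $\psi$ is positive definite there. That theorem is our subject. We do not treat its extension to non-cooperative users.

The fast part of the proof in \cite{HL} is referred to Marbach and Tsitsiklis \cite{MT} and to the theory of gradient methods with errors \cite{BT}. In \cite{MT}, the path is cut into regenerative cycles, and the estimate of the average cost is controlled by several Lyapunov functions, each valid in its own region, joined by crossing arguments. The more recent work \cite{MMRS} follows the same route. The slow part is referred to the two-timescale ODE method \cite{B97,B08}, combined with differentiation of the dual function as in \cite{B05}. In \cite{KB}, the ODE method is extended to Markov noise, assuming bounded iterates and a Lipschitz branch of attractors for the fast dynamics. In \cite{MCLZ}, and by a martingale argument in \cite{V}, boundedness is derived, but from global stability assumptions on both timescales. Recent last-iterate results for constrained MDPs, such as \cite{LLCV}, concern other algorithms. A direct proof has to deal with the following issues.

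\begin{itemize}
\item {\bf Unstated Hypotheses:} The proof in \cite{HL} treats the iterates as bounded and the fast limit as a differentiable function $\Theta^*(\gamma)$. These properties do not follow from the model, and without some added hypothesis the theorem fails (Proposition \ref{prop:counter}).

\item {\bf Biased Gradient:} The running estimate $L^t$ of $\psi$ moves on the same timescale as $\Theta^t$. Its error biases the update, so $\psi$ need not decrease.

\item {\bf Moving Nonconvex Objective:} The function $\psi(\cdot,\gamma)$ may have many stationary points, which appear and disappear as $\gamma$ moves.
\end{itemize}

In this paper, we state the missing hypotheses and work directly with the cluster points of the iterates. The bias is absorbed by the single function $\phi(L)+\phi'(L)(\psi-L)$, where $\phi$ is a concave exponential. It shows that the cluster points at which $\psi$ is largest are stationary. At these points one half of a saddle inequality holds by definition, and local minimality gives the other half. We therefore never have to show that $\Theta^t$ tracks a moving equilibrium.

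We have not found this Lyapunov function, or this use of the highest cluster points, in earlier work. The other ingredients are classical. The gradient formula and the mean drift are those of \cite{MT}. The noise is removed by the Poisson equation method \cite{BMP}, after which we argue path by path as in \cite{KC}. Examining a Lyapunov function on a limit set is the idea of LaSalle's invariance principle (see \cite{Ben} for stochastic approximation), and monitoring the distance to a multiplier goes back to \cite{AHU}. Everything we need from these sources is proved below.

\section{System Model}\label{sec:model}

We use the model of \cite{HL}. Each of $K$ transmitters has a data queue $Q_k$ and an energy queue $E_k$. In every frame, of length $\tau$, transmitter $k$ selects an AC power $P_{k,ac}$ and a renewable power $P_{k,e}$ from finite sets. The joint action $\bP$ and the channel state $\mathbf H$ determine the rates $R_k$, and
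\begin{align*}
Q_k(t+1)&=\min\big\{[Q_k(t)-R_k(t)\tau]^+ +A_k(t),\,N_k^Q\big\},\\
E_k(t+1)&=\min\big\{[E_k(t)-P_{k,e}(t)\tau]^+ +X_k(t),\,N_k^E\big\}.
\end{align*}
The channel states, the data arrivals $A_k$ and the energy arrivals $X_k$ are i.i.d.\ over frames. We write $s_t=(\mathbf Q(t),\mathbf E(t))$ for the joint queue state. As in \cite{HL}, it takes values in a finite set $\mathcal S$.

\section{Delay Optimal Power Control}

\subsection{Control Policy and Queue Dynamics}

Transmitter $k$ observes a local part $\chi_k$ of $\boldsymbol\chi=(\mathbf H,s)$ and randomizes according to its own parameter $\Theta_k$. The joint action has probability $\mu_{\boldsymbol\chi}(\Theta,\bP)=\prod_k\mu_{\chi_k}(\Theta_k,\bP_k)$, where $\Theta=(\Theta_k)_k\in\mathbb R^d$. The next two assumptions describe the setting of \cite{HL} and are in force throughout.

\begin{assumption}[Smooth Policy]\label{ass:policy}
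The set of actions with positive probability in state $\boldsymbol\chi$ does not depend on $\Theta$. On this set, $\log\mu_{\boldsymbol\chi}(\Theta,\bP)$ is $C^2$ in $\Theta$. For bounded $\Theta$, this function and its first two derivatives are bounded uniformly in $(\boldsymbol\chi,\bP)$.
\end{assumption}

This covers both parametrizations of \cite{HL}, namely the softmax over the admissible actions of a lookup table or of a linear combination of bounded basis functions.

\begin{assumption}[Recurrent Reference State]\label{ass:chain}
There is a state $s^I\in\mathcal S$ which, for each fixed $\Theta$, can be reached from every state.
\end{assumption}

For fixed $\Theta$, the queue state is then a Markov chain with a unique stationary law $\pi$, and $\pi(s^I)>0$. The transition probabilities are $C^2$ in $\Theta$, and so is $\pi$, by Cramer's rule.

Let $\E_s$ denote expectation over one frame that starts in $s$, let $s'$ be the next state, and put $\E_\pi=\sum_s\pi(s)\E_s$. We write $\nabla$ for $\nabla_\Theta$ and $|\cdot|$ for the Euclidean norm. The {\em score} $\sigma=\nabla\log\mu_{\boldsymbol\chi}(\Theta,\bP)$ satisfies
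\begin{equation}\label{eq:score}
\nabla\E_s[Y]=\E_s[Y\sigma],\qquad \E_s[\sigma]=0,
\end{equation}
for every bounded function $Y$ of the frame that does not depend on $\Theta$.

\subsection{Problem Formulation}

Let $f$ be the delay utility, $\beta_k>0$ the weights, and $P^0=(P_k^0)_k$ the AC power budgets. With $P_{ac}=(P_{k,ac})_k$, the long-run weighted delay and the vector of excess powers are
\[
J(\Theta)=\E_\pi\Big[\sum\nolimits_k\beta_kf(Q_k)\Big],\qquad c(\Theta)=\E_\pi[P_{ac}-P^0].
\]

\begin{Prob}[Constrained DEC-POMDP]\label{prob}
Minimize $J(\Theta)$ subject to $c_k(\Theta)\le0$ for all $k$.
\end{Prob}

The Lagrangian is $\psi(\Theta,\gamma)=J(\Theta)+\gamma\cdot c(\Theta)=\E_\pi[g]$, where
\[
g=\sum\nolimits_k\beta_kf(Q_k)+\gamma\cdot(P_{ac}-P^0).
\]
We call $(\Theta,\gamma)$ a {\em KKT pair}, and $\gamma$ a {\em multiplier} of $\Theta$, if
\begin{equation}\label{eq:kkt}
\nabla\psi(\Theta,\gamma)=0,\qquad \gamma_k\ge0,\quad c_k(\Theta)\le0,\quad \gamma_kc_k(\Theta)=0\quad\text{for all }k.
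\end{equation}

\section{Decentralized Solution for DEC-POMDP}

\subsection{Policy Gradient Update}

We stack the per-user updates of \cite[Algorithm 1]{HL} into vectors. Here $g^t$ and $\sigma^t$ are the values of $g$ and $\sigma$ in frame $t$, computed with $\Theta^t$ and $\gamma^t$.

\begin{Alg}[Online Learning of the Parameter and the LMs]\label{alg}
Starting from fixed $\Theta^0$, $L^0$, $\gamma^0\ge0$ and $z^{-1}=0$, set
\begin{align*}
z^t&=\mathbf 1(s_t\ne s^I)\,z^{t-1}+\sigma^t, &
\Theta^{t+1}&=\Theta^t-a(t)(g^t-L^t)z^t,\\
L^{t+1}&=L^t+a(t)(g^t-L^t), &
\gamma^{t+1}&=\big[\gamma^t+b(t)(P_{ac}(t)-P^0)\big]^+.
\end{align*}
The stepsizes are positive and non-increasing, with $\sum a(t)=\sum b(t)=\infty$, $\sum(a(t)^2+b(t)^2)<\infty$ and $b(t)/a(t)\to0$.
\end{Alg}

\begin{Rem}[Two Misprints]\label{rem:misprints}
The recursion for $L^t$ printed in \cite{HL} has $L^{t+1}$ on both sides, and its sign pushes $L^t$ away from the average. Also, the printed index of the trace omits the current score from the update of $\Theta^t$, although the gradient formula in \cite{HL} requires it. We have corrected both.
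\end{Rem}

\subsection{Convergence Analysis}

Write $r=(\Theta,L,\gamma)$, and let $e=\psi(\Theta,\gamma)-L$ be the estimation error. A sample path is called {\em bounded} if $\sup_t(|\Theta^t|+|\gamma^t|)<\infty$. On such a path $L^t$ is bounded too, because $L^{t+1}$ is a convex combination of $L^t$ and $g^t$ once $a(t)\le1$. All the probability in the proof is contained in the first lemma.

\begin{Lem}[Removal of the Noise]\label{lem:noise}
There is a continuous function $W:\mathbb R^d\to\mathbb R^d$ with the following property. On almost every bounded path there are sequences $\hat r^t=(\hat\Theta^t,\hat L^t,\hat\gamma^t)$ and $\nu^t$ such that $\hat r^t-r^t\to0$, $\nu^t\to0$, and
\begin{align}
(\hat\Theta^{t+1},\hat L^{t+1})&=(\hat\Theta^t,\hat L^t)+a(t)h(r^t),\qquad h=(-\nabla\psi-eW,\ e),\label{eq:fast}\\
\hat\gamma^{t+1}&=\max\{\hat\gamma^t+b(t)c(\Theta^t),\ \nu^{t+1}\}=\hat\gamma^t+O(b(t)).\label{eq:slow}
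\end{align}
The maximum is taken coordinatewise.
\end{Lem}
\begin{IEEEproof}
See Appendix \ref{app:noise}.
\end{IEEEproof}

Fix such a path. Let $\Lambda$ be the set of cluster points of $(\Theta^t,\gamma^t)$, which is nonempty and compact, and let $\psi^*=\max_\Lambda\psi$.

\begin{Def}[Peaks]\label{def:peak}
A {\em peak} is a point of $\Lambda$ at which $\psi=\psi^*$. The path satisfies the {\em local minimum condition} if there is $\rho>0$ such that
\[
\psi(\Theta',\gamma)>\psi(\Theta,\gamma)
\]
for every peak $(\Theta,\gamma)$ and every cluster point $\Theta'$ of $\Theta^t$ with $0<|\Theta'-\Theta|\le\rho$.
\end{Def}

\begin{Lem}[Peaks Are Stationary (Timescale I)]\label{lem:fast}
At every peak, $\nabla\psi=0$.
\end{Lem}
\begin{IEEEproof}
See Appendix \ref{app:fast}.
\end{IEEEproof}

\begin{Lem}[Peaks Trap the Iterates (Timescale II)]\label{lem:slow}
Under the local minimum condition, $\Theta^t$ converges and every point of $\Lambda$ is a peak.
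\end{Lem}
\begin{IEEEproof}
See Appendix \ref{app:slow}.
\end{IEEEproof}

These lemmas give the convergence theorem.

\begin{Thm}[Convergence of Algorithm \ref{alg}]\label{thm}
On almost every bounded path that satisfies the local minimum condition, the following hold.
\begin{enumerate}
\item $\Theta^t$ converges to some $\Theta^\infty$. For every cluster point $\gamma^\infty$ of $\gamma^t$, the pair $(\Theta^\infty,\gamma^\infty)$ satisfies \eqref{eq:kkt}. In particular, all power constraints are met.
\item If $\Theta^\infty$ has only one multiplier, then $\gamma^t\to\gamma^\infty$. This is the case when $\Theta^\infty$ is {\em regular}, i.e., when the gradients $\nabla c_k(\Theta^\infty)$ of the active constraints are linearly independent.
\item If $\nabla^2\psi(\Theta^\infty,\gamma^\infty)\succ0$, then $\Theta^\infty$ is a strict local optimum of Problem \ref{prob}.
\end{enumerate}
Conversely, every path on which $(\Theta^t,\gamma^t)$ converges is bounded and satisfies the local minimum condition.
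\end{Thm}

\begin{IEEEproof}
Lemmas \ref{lem:fast} and \ref{lem:slow} give $\Theta^t\to\Theta^\infty$ and $\nabla\psi(\Theta^\infty,\gamma^\infty)=0$. Put $c_k=c_k(\Theta^\infty)$. If $c_k>0$, then \eqref{eq:slow} and $\sum b(t)=\infty$ force $\hat\gamma_k^t\to\infty$, which is impossible on a bounded path. If $c_k<0$, then for each $\epsilon>0$ and all large $t$,
\[
\hat\gamma_k^{t+1}\le\max\{\hat\gamma_k^t-b(t)|c_k|/2,\ \epsilon\}.
\]
So $\hat\gamma_k^t\le\epsilon$ eventually, and $\gamma_k^\infty=0$. This proves 1).

By 1), every cluster point of the bounded sequence $\gamma^t$ is a multiplier of $\Theta^\infty$. At a regular point, \eqref{eq:kkt} determines the multiplier. This proves 2).

In 3), Taylor's formula and \eqref{eq:kkt} give, for feasible $\Theta\ne\Theta^\infty$ near $\Theta^\infty$,
\[
J(\Theta)\ge\psi(\Theta,\gamma^\infty)>\psi(\Theta^\infty,\gamma^\infty)=J(\Theta^\infty).
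\]
For the converse, a convergent path is bounded and has only one cluster point, so Definition \ref{def:peak} asks nothing of it.
\end{IEEEproof}

\begin{Cor}[The Theorem of Huang and Lau]\label{cor}
Suppose that almost every path is bounded and that one of the following holds.
\begin{enumerate}
\item[(a)] For each $\gamma\ge0$, all solutions of $\dot\Theta=-\nabla\psi(\Theta,\gamma)$ converge to one point $\Theta^*(\gamma)$. The LM dynamics has a single equilibrium, i.e., $(\Theta^*(\gamma),\gamma)$ is a KKT pair for only one $\gamma$.
\item[(b)] Almost surely $\nabla^2\psi\succ0$ at the peaks, and $\Theta$ is regular for every KKT pair $(\Theta,\gamma)$.
\end{enumerate}
Then $(\Theta^t,\gamma^t)$ converges almost surely to a KKT pair $(\Theta^\infty,\gamma^\infty)$. If $\nabla^2\psi(\Theta^\infty,\gamma^\infty)\succ0$, then $\Theta^\infty$ is locally optimal.
\end{Cor}

\begin{IEEEproof}
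Peaks are stationary by Lemma \ref{lem:fast}. In case (a), $\Theta^*(\gamma)$ is the only stationary point of $\psi(\cdot,\gamma)$. It is the strict global minimizer, since $\psi$ strictly decreases along the flow from any other point. In case (b), the peaks form a compact set, so $\nabla^2\psi\succ0$ within some distance $\rho$ of them, and Taylor's formula applies. In both cases the local minimum condition holds and multipliers are unique, so Theorem \ref{thm} gives the claim.
\end{IEEEproof}

\begin{Rem}[Comparison with the Original Statement]
The conclusion of Corollary \ref{cor} is the whole conclusion of \cite[Theorem 1]{HL}. We do not prove that theorem without hypotheses, because in that form it is false. Boundedness and (a) are what the two-timescale theorem \cite[Ch.~6]{B08} invoked in \cite{HL} requires, except that we need no Lipschitz continuity or differentiability of $\Theta^*(\gamma)$. Case (b) uses the Hessian condition of \cite{HL} instead, and allows any number of stationary points.

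By its converse part, Theorem \ref{thm} covers almost every path on which the original conclusion is true. The only hypothesis that we have not shown to be necessary is uniqueness of the multiplier. It is used only for the convergence of $\gamma^t$, and we do not know whether it can be dropped.
\end{Rem}

\begin{Rem}[Redundant Parameters]
A softmax does not change when a constant is added to all its exponents, so the full Hessian is singular for the parametrizations in \cite{HL}. The scores are orthogonal to these redundant directions. Hence $\Theta^t$ stays in an affine subspace orthogonal to them, and the Hessian conditions may be read on that subspace.
\end{Rem}

\section{Examples}

Consider one user with $H\equiv1$, no renewable energy and no circuit power. The AC power is $0$ or $1$, and $\log_2(1+P_{ac})$ bits are served per frame. The buffer holds one bit, and one bit arrives in each frame with probability $1/2$. Take $f(Q)=Q$, $\beta=1$ and $P^0=1/2$.

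Let $p_q\in(0,1)$ be the probability of transmitting when $Q=q$. The queue moves from $0$ to $1$ with probability $1/2$, and from $1$ to $0$ with probability $p_1/2$. Hence $\pi(1)=1/(1+p_1)$ and
\begin{equation}\label{eq:example}
\psi=\frac{1+\gamma\,p_1(1+p_0)}{1+p_1}-\frac\gamma2 .
\end{equation}
The chain is ergodic, and the power constraint is strictly satisfied for small $p_1$.

\subsection{Failure of the Unconditional Statement}

\begin{Prop}[No KKT Pair]\label{prop:counter}
With the lookup table softmax of \cite{HL}, this network has $\nabla\psi(\Theta,\gamma)\ne0$ for all $\Theta$ and $\gamma$. Hence the conclusion of \cite[Theorem 1]{HL} fails on every path.
\end{Prop}

\begin{IEEEproof}
The table entry for transmitting in state $q$ affects only $p_q$, with derivative $p_q(1-p_q)>0$. So $\nabla\psi=0$ forces $\partial\psi/\partial p_0=\partial\psi/\partial p_1=0$. By \eqref{eq:example}, the first equation gives $\gamma=0$. But then $\partial\psi/\partial p_1=-(1+p_1)^{-2}\ne0$.
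\end{IEEEproof}

This argument does not involve the algorithm, so it does not depend on the corrections in Remark \ref{rem:misprints}. By Lemma \ref{lem:fast}, almost every path of Algorithm \ref{alg} is unbounded in this example.

\subsection{Convergence with One Basis Function}

With the single basis function $P_{ac}$, we have $p_0=p_1=p=1/(1+\exp(-\theta))$ and $\psi=(1+p)^{-1}+\gamma(p-1/2)$. This is strictly convex in $p$, and $dp/d\theta>0$. So $\partial^2\psi/\partial\theta^2>0$ at every stationary point, and every $\theta$ is regular. By Theorem \ref{thm}, almost every bounded path converges to the only KKT pair, which is $\theta=0$, $\gamma=4/9$.

\section{Conclusion}

The convergence theorem of Huang and Lau needs hypotheses that its statement omits. Once they are supplied, it follows from a Poisson equation, one explicit Lyapunov function and a saddle inequality on the set of cluster points. The cycle-by-cycle estimates, the proof that the cost estimate is asymptotically exact, the theory of gradient methods with errors and the two-timescale ODE method are all unnecessary.

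\appendices

\section{Proof of Lemma \ref{lem:noise}}\label{app:noise}

{\em Poisson equations.} Fix $r$. For a scalar or vector function $F$ on $\mathcal S$, let $GF(s)$ be the expected sum of $F$ along the chain started at $s$, over the times before it is first in $s^I$. By Assumption \ref{ass:chain}, $u=GF$ is the unique solution of
\begin{equation}\label{eq:green}
u(s^I)=0,\qquad u(s)=F(s)+\E_s[u(s')]\quad(s\ne s^I).
\end{equation}
So the matrix $G$ is $C^2$ in $\Theta$. If $\pi F=\sum_s\pi(s)F(s)$ vanishes, the second equation also holds at $s^I$, because the difference of its two sides has $\pi$-mean zero and $\pi(s^I)>0$.

Put $\bar g(s)=\E_s[g]$, $v=G(\bar g-L)$ and $m(s)=\E_s[(g+v(s'))\sigma]$. For the choice $L=\psi(\Theta,\gamma)$, we have $v(s)+\psi=\E_s[g+v(s')]$ for all $s$. Differentiate this in $\Theta$ using \eqref{eq:score}, and average over $\pi$. The terms in $\nabla v$ cancel, leaving $\nabla\psi=\pi m$. For general $L$, the function $v$ changes by $e\,G1$, so
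\[
\pi m=\nabla\psi+eW,\qquad W=\E_\pi[(G1)(s')\,\sigma].
\]

Let $z'=\mathbf 1(s\ne s^I)z+\sigma$ be the updated trace. Algorithm \ref{alg} uses three samples $Y$, to which we assign means $\bar Y(r)$ as follows:
\[
(Y,\bar Y)=\big((g-L)z',\ \pi m\big),\qquad \big(g-L,\ e\big),\qquad \big(P_{ac}-P^0,\ c\big).
\]
For each of them there is a function $U$ with
\begin{equation}\label{eq:poisson}
\E_s[Y+U(r,s',z')]=\bar Y(r)+U(r,s,z).
\end{equation}
For the last two, take $U=GF$ with $F(s)=\E_s[Y]-\bar Y$. For the first, \eqref{eq:score} and \eqref{eq:green} give
\[
\E_s[(g-L+v(s'))z']=v(s)z+m(s),
\]
so $U=v(s)z+G(m-\pi m)(s)$ works. On bounded sets of $r$, both $U$ and its derivative in $r$ are $O(1+|z|)$.

{\em Convergence of the noise series.} We claim that for each sample, and for $\alpha=a$ or $\alpha=b$,
\begin{equation}\label{eq:series}
\sum\nolimits_t\alpha(t)\big(Y_t-\bar Y(r^t)\big)\quad\text{converges on almost every bounded path.}
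\end{equation}
Fix an integer $N\ge|r^0|$, and modify the algorithm by skipping any update of $r^t$ that would give $|r^{t+1}|>N$. A bounded path is unchanged when $N$ is large. It therefore suffices to prove almost sure convergence for each modified algorithm.

By Assumption \ref{ass:policy}, every possible transition of $s_t$ now has conditional probability at least some $\epsilon>0$. Hence, whatever the past, the next $|\mathcal S|$ frames contain a visit to $s^I$ with probability at least $\epsilon^{|\mathcal S|}$. The time since the last reset of the trace thus has a geometric tail, uniformly in $t$. The scores are bounded, so $\sup_t\E|z^t|^2<\infty$. Also, $|r^{t+1}-r^t|\le Ca(t)(1+|z^t|)$ for a constant $C$.

With $U_t=U(r^t,s_t,z^{t-1})$ and $U_t'=U(r^t,s_{t+1},z^t)$, write
\[
Y_t-\bar Y(r^t)=\big(Y_t+U_t'-\bar Y(r^t)-U_t\big)+(U_{t+1}-U_t')+(U_t-U_{t+1}).
\]
Multiply by $\alpha(t)$ and sum each of the three terms.
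\begin{itemize}
\item By \eqref{eq:poisson}, the first term is a martingale difference, and it is bounded in $L^2$. Its series converges almost surely because $\sum\alpha(t)^2<\infty$.
\item The second term has $\E|U_{t+1}-U_t'|=O(a(t))$. Its series converges absolutely almost surely because $\sum\alpha(t)a(t)<\infty$.
\item The series of the third term has partial sums
\[
\alpha(0)U_0-\sum\nolimits_{t=1}^{n}\big(\alpha(t-1)-\alpha(t)\big)U_t-\alpha(n)U_{n+1}.
\]
Since $\alpha$ is non-increasing and $\sup_t\E|U_t|^2<\infty$, the middle sum converges absolutely almost surely. The last term tends to zero almost surely because $\E\sum_n\alpha(n)^2|U_{n+1}|^2<\infty$.
\end{itemize}
This proves \eqref{eq:series}.

{\em The corrected sequence.} Take the tails, from index $t$ on, of the three series \eqref{eq:series}, with $\alpha=a,a,b$ respectively. They tend to zero. Subtract the first from $\Theta^t$, add the second to $L^t$, and add the third, called $\nu^t$, to $\gamma^t$. This defines $\hat r^t$. Substitution in Algorithm \ref{alg} gives \eqref{eq:fast} and the first equality in \eqref{eq:slow}. The second holds because $\gamma^t$ and $\nu^t$ both have increments $O(b(t))$. \hfill\IEEEQED

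\section{Proof of Lemma \ref{lem:fast}}\label{app:fast}

Work in a closed ball that contains all $r^t$ and $\hat r^t$, and choose $\kappa$ with $2\kappa\ge1+|W|^2$ on it. Define
\[
\phi(x)=-\exp(-\kappa x),\qquad V(r)=\phi(L)+\phi'(L)\big(\psi(\Theta,\gamma)-L\big).
\]
The function $\phi$ is increasing and concave, and $V$ is its tangent at $L$ evaluated at $\psi$. Thus
\begin{equation}\label{eq:tangent}
V\ge\phi(\psi),\qquad\text{with equality if }e=0.
\end{equation}
We have $\nabla_\Theta V=\phi'(L)\nabla\psi$ and $\partial_LV=\phi''(L)e=-\kappa\phi'(L)e$. Since $2|e\,W\cdot\nabla\psi|\le|\nabla\psi|^2+|W|^2e^2$,
\[
\nabla_{(\Theta,L)}V\cdot h=-\phi'(L)\big(|\nabla\psi|^2+e\,W\cdot\nabla\psi+\kappa e^2\big)\le-D,
\qquad D=\tfrac12\phi'(L)\big(|\nabla\psi|^2+e^2\big).
\]
Lemma \ref{lem:noise}, Taylor's formula and $b(t)=o(a(t))$ now give, for some constant $C$,
\begin{equation}\label{eq:descent}
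V(\hat r^{t+1})\le V(\hat r^t)-a(t)D(\hat r^t)+o(a(t)),\qquad |\hat r^{t+1}-\hat r^t|\le Ca(t).
\end{equation}

Let $V^*=\limsup V(\hat r^t)$, and let $r^*$ be any cluster point of $\hat r^t$ with $V(r^*)=V^*$. We claim that $D(r^*)=0$. Otherwise, \eqref{eq:descent} gives a ball $B$ of radius $\delta>0$ around $r^*$, and $\eta>0$, such that $V$ drops by at least $\eta a(t)$ at every late step taken from $B$. Since $\sum a(t)=\infty$ and $V$ is bounded, the sequence is outside $B$ infinitely often.

Choose $t_n\to\infty$ with $\hat r^{t_n}\to r^*$, and let $u_n$ be the first time of the stay in $B$ that contains $t_n$. Then $u_n\to\infty$ and $|\hat r^{u_n}-r^*|\to\delta$. So $\sum_{u_n\le t<t_n}a(t)\ge\delta/(2C)$ for large $n$, and
\[
V(\hat r^{u_n})\ge V(\hat r^{t_n})+\frac{\eta\delta}{2C}\longrightarrow V^*+\frac{\eta\delta}{2C}.
\]
This contradicts the definition of $V^*$ and proves the claim.

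At least one such $r^*$ exists. It has $e=0$, so \eqref{eq:tangent} gives $V^*\le\phi(\psi^*)$. Now take any peak. Since $L^t$ is bounded, the peak extends to a cluster point $r$ of $\hat r^t$, and \eqref{eq:tangent} gives $V(r)\ge\phi(\psi^*)\ge V^*$. Hence $V(r)=V^*$, and the claim gives $D(r)=0$. In particular, $\nabla\psi=0$ at the peak. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:slow}}\label{app:slow}

Fix a peak $(\Theta^*,\gamma^*)$, and define the compact sets
\[
\Gamma=\{y:(\Theta^*,y)\text{ is a peak}\},\qquad
\Lambda_\rho=\{(\Theta,\gamma)\in\Lambda:|\Theta-\Theta^*|\le\rho\}.
\]
For $(\Theta,\gamma)\in\Lambda_\rho$ and $y\in\Gamma$, Definition \ref{def:peak} gives the saddle inequality
\[
\psi(\Theta,\gamma)\le\psi^*\le\psi(\Theta,y).
\]
The right inequality is strict unless $\Theta=\Theta^*$. In that case, the left one is strict unless $\gamma\in\Gamma$. Since $\psi$ is affine in the LMs,
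\begin{equation}\label{eq:inward}
c(\Theta)\cdot(\gamma-y)<0\qquad\text{unless }(\Theta,\gamma)\in\{\Theta^*\}\times\Gamma.
\end{equation}
Taking $y=\gamma$ shows that
\begin{equation}\label{eq:fibre}
(\Theta,\gamma)\in\Lambda_\rho\ \text{ and }\ \gamma\in\Gamma\quad\Longrightarrow\quad\Theta=\Theta^*.
\end{equation}

We now build a neighborhood of the peak that the iterates cannot leave. By \eqref{eq:fibre} and compactness, every small $\delta>0$ has the following property:
\begin{enumerate}
\item[(i)] no point of $\Lambda$ has $|\Theta-\Theta^*|=\rho$ and $\operatorname{dist}(\gamma,\Gamma)\le3\delta$.
\end{enumerate}
Fix such a $\delta$. Let $\Gamma'=\Gamma+\epsilon$, where $\epsilon$ is a vector with positive entries and $|\epsilon|<\delta$. This shift keeps $\Gamma'$ above the floor $\nu^{t+1}$ in \eqref{eq:slow} for large $t$. By \eqref{eq:inward} and compactness, we can take $\epsilon$ so small that
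\begin{enumerate}
\item[(ii)] $c(\Theta)\cdot(\gamma-y)<0$ whenever $(\Theta,\gamma)\in\Lambda_\rho$, $\operatorname{dist}(\gamma,\Gamma)\ge\delta$ and $y\in\Gamma'$.
\end{enumerate}
The open set
\[
\mathcal U=\{(\Theta,\gamma):|\Theta-\Theta^*|<\rho,\ \operatorname{dist}(\gamma,\Gamma')<2\delta\}
\]
contains $(\Theta^*,\gamma^*)$, so $(\hat\Theta^t,\hat\gamma^t)$ visits it infinitely often.

Suppose that, for infinitely many $t$, the sequence is in $\mathcal U$ at time $t$ and outside it at time $t+1$. Let $y^t$ be a point of $\Gamma'$ nearest to $\hat\gamma^t$. Along a subsequence of these times, $(\hat\Theta^t,\hat\gamma^t,y^t)\to(\Theta,\gamma,y)$. The steps tend to zero, so $(\Theta,\gamma)\in\Lambda\cap\partial\mathcal U$. By (i), $|\Theta-\Theta^*|<\rho$. Hence $\operatorname{dist}(\gamma,\Gamma')=2\delta$, and (ii) applies to $(\Theta,\gamma,y)$.

For large $t$ we have $\nu^{t+1}\le\epsilon\le y^t$ coordinatewise, so the maximum in \eqref{eq:slow} cannot increase the distance to $y^t$. Late in the subsequence, therefore,
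\[
|\hat\gamma^{t+1}-y^t|^2\le|\hat\gamma^t-y^t|^2+2b(t)\big(c(\Theta)\cdot(\gamma-y)+o(1)\big)<(2\delta)^2,
\]
and also $|\hat\Theta^{t+1}-\Theta^*|<\rho$. So the sequence is still in $\mathcal U$ at time $t+1$, which is a contradiction.

Thus the sequence eventually stays in $\mathcal U$. Every point of $\Lambda$ then lies in $\Lambda_\rho$ and has $\operatorname{dist}(\gamma,\Gamma)\le3\delta$. Letting $\delta\to0$ and using \eqref{eq:fibre}, we obtain $\Lambda=\{\Theta^*\}\times\Gamma$. Hence $\Theta^t\to\Theta^*$, and every cluster point is a peak. \hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{HL} H. Huang and V. K. N. Lau, ``Decentralized delay optimal control for interference networks with limited renewable energy storage,'' arXiv:1202.2113, 2012.

\bibitem{MT} P. Marbach and J. N. Tsitsiklis, ``Simulation-based optimization of Markov reward processes,'' {\em IEEE Trans. Autom. Control}, vol. 46, no. 2, pp. 191--209, 2001.

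\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' {\em SIAM J. Optim.}, vol. 10, no. 3, pp. 627--642, 2000.

\bibitem{MMRS} M. Moharrami, Y. Murthy, A. Roy, and R. Srikant, ``A policy gradient algorithm for the risk-sensitive exponential cost MDP,'' arXiv:2202.04157, 2022.

\bibitem{B97} V. S. Borkar, ``Stochastic approximation with two time scales,'' {\em Systems Control Lett.}, vol. 29, no. 5, pp. 291--294, 1997.

\bibitem{B08} V. S. Borkar, {\em Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press, 2008.

\bibitem{B05} V. S. Borkar, ``An actor-critic algorithm for constrained Markov decision processes,'' {\em Systems Control Lett.}, vol. 54, no. 3, pp. 207--213, 2005.

\bibitem{KB} P. Karmakar and S. Bhatnagar, ``Two timescale stochastic approximation with controlled Markov noise and off-policy temporal difference learning,'' arXiv:1503.09105, 2015.

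\bibitem{MCLZ} V. Mahadevan, C. Chen, S. D. Liu, and S. Zhang, ``Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning,'' arXiv:2605.31172, 2026.

\bibitem{V} M. Vidyasagar, ``Convergence of two time-scale stochastic approximation: A martingale approach,'' arXiv:2603.14481, 2026.

\bibitem{LLCV} M. Lu, M. Q. Lin, M. Chen, and S. Vaswani, ``Augmented Lagrangian method for last-iterate convergence for constrained MDPs,'' arXiv:2605.11694, 2026.

\bibitem{BMP} A. Benveniste, M. M\'etivier, and P. Priouret, {\em Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{KC} H. J. Kushner and D. S. Clark, {\em Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.

\bibitem{Ben} M. Bena\"{\i}m, ``Dynamics of stochastic approximation algorithms,'' in {\em S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. 1709. Springer, 1999, pp. 1--68.

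\bibitem{AHU} K. J. Arrow, L. Hurwicz, and H. Uzawa, {\em Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.

\end{thebibliography}

\end{document}
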